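# Exact Algorithms and a Dimension Threshold for Almost Stable $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when Euclidean $k$-Means, with freely placed centres and with $k$ part of the input, can be solved exactly on almost stable instances. Call an instance *$\kappa$-conditioned* if the weighted squared distance from the optimal centres to any solution is at most $\kappa$ times the excess cost of that solution. This is the quadratic growth condition of quantization theory. Unlike perturbation resilience, it allows clusters to touch.

For every constant $\kappa$ and every fixed dimension, we show that multi-swap local search finds the exact optimum in polynomial time, provided that no data point is nearly tied between more than a constant number of optimal centres. In particular, for every fixed $\alpha>1$, it solves all instances whose optimal clustering survives deformations of $\mathbb R^d$ with distortion $\alpha$. Without the proviso on ties, the complexity changes between dimensions two and three. In the plane, every constant $\kappa$ admits an exact quasi-polynomial algorithm. In $\mathbb R^3$, some constant $\kappa$ is NP-hard under randomized reductions.

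## 1 Introduction

In the $k$-Means problem we place $k$ centres anywhere in $\mathbb R^d$ so as to minimize the total squared distance from $n$ data points to their nearest centres. The problem is NP-hard in the plane (Mahajan et al., 2012). The classical exact algorithm takes time $n^{O(kd)}$ (Inaba et al., 1994). Bai et al. (2026) recently lowered the planar exponent to $O(k/(\log k)^{2/3})$ and proved W[1]-hardness for $d\ge3$. In fixed dimension, local search gives an approximation scheme (Friggstad et al., 2019b; Cohen-Addad et al., 2019), and near-linear schemes exist (Cohen-Addad et al., 2021, 2026). Their running times are exponential in a power of $1/\varepsilon$, so they do not locate the optimal centres to high precision.

Exact polynomial algorithms are known under the perturbation resilience of Bilu and Linial (2012), which requires the optimum to survive any stretching of distances by factors up to $\alpha$. Awasthi et al. (2012) handled $\alpha=3$, and $\alpha=2+\sqrt3$ with free centres. The former bound was reduced to $1+\sqrt2$ by Balcan and Liang (2016) and to $2$ by Angelidakis et al. (2017). Friggstad et al. (2019a) reached every $\alpha>1$ in doubling metrics, when the centres come from a finite list and the perturbations need not be metrics. Resilience of a clustering is a demanding assumption: one point close to the boundary between two clusters destroys it.

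Khodamoradi, Mansouri and Zilles (2025) therefore studied *almost stable* instances, in which a perturbation may move the optimal centres by a total distance $\beta$. They asked where tractability ends. They solved the case $\beta=0$, also with penalties, and gave hardness reductions for every $\beta>0$ and $\alpha<1.2$. A fixed tolerance cannot help an exact algorithm, because every instance meets it after being scaled down. What remains is to bound the *rate* at which the centres can move as the cost departs from the optimum. Such bounds are standard in the statistical theory of $k$-Means (Pollard, 1982; Levrard, 2015, Proposition 2.2). There they give fast convergence of the empirical optimum, but no way of computing it.

### 1.1 Our Contribution

Let $O$ be an optimum whose centre $o$ serves $n_o$ points. For a solution $S$, put
$$D(O,S)=\sum_{o\in O}n_o\,\delta(o,S)^2 ,$$
where $\delta$ is Euclidean distance. An instance is *$\kappa$-conditioned* if every $S$ satisfies $D(O,S)\le\kappa(\operatorname{cost}(S)-\mathsf{OPT})$ for some optimum $O$. A data point is *$L$-ambiguous* if more than $L$ centres of $O$ lie within $1+1/L$ times its distance to $O$. A point near the boundary of just a few clusters is not ambiguous.

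**Theorem 1 (Exact Solution for Well-Conditioned $k$-Means).** *Fix $d$, $\kappa$ and $L$. Local search with swaps of constant size solves, in polynomial time, every $\kappa$-conditioned instance in $\mathbb R^d$ whose optima have no $L$-ambiguous points. If $\kappa<2$, the assumption on ambiguous points is not needed.*

If the condition holds only up to an additive slack, the same algorithm finds a solution that is close to an optimum in both cost and position. This is the type of guarantee sought in the open problem of Khodamoradi et al. (2025), here for free centres and under our condition. The method also applies when the assumptions hold only for the distribution from which the data are drawn (Corollary 11).

Theorem 1 rests on an inequality valid for all instances (Theorem 8). Earlier analyses of local search lose a small fraction of the *cost* of the clusters whose centres differ from the optimal ones. With free centres, these can be all the clusters, however close the solution is to the optimum. Apart from a term for ambiguous points, our analysis loses only a small fraction of $D(O,S)$, which vanishes as $S$ approaches $O$.

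Next we return to perturbation resilience, and allow only perturbations that move the points within the same space. Call an instance *geometrically $\alpha$-stable* if one partition of the data $X$ is optimal for $f(X)$ for every bijection $f:\mathbb R^d\to\mathbb R^d$ of bi-Lipschitz distortion at most $\alpha$. Such a map induces a metric perturbation of $\mathbb R^d$, so both $\alpha$-resilience and metric $\alpha$-resilience with free centres imply this promise.

**Theorem 2 (Exact Solution for Geometrically Stable $k$-Means).** *Fix $d\ge2$ and $\alpha>1$. Geometrically $\alpha$-stable instances of $k$-Means in $\mathbb R^d$ can be solved in polynomial time.*

Finally, we ask whether the assumption on ambiguous points can be dropped. The answer depends on the dimension.

**Theorem 3 (Well-Conditioned $k$-Means in the Plane).** *Every $\kappa$-conditioned instance in $\mathbb R^2$ of input length $N$ can be solved in time $N^{\operatorname{poly}(\kappa\log k)}$.*

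**Theorem 4 (Hardness of Well-Conditioned $k$-Means).** *There is a constant $\kappa_0$ such that no polynomial-time algorithm solves all $\kappa_0$-conditioned instances in $\mathbb R^3$, unless $\mathsf{NP}=\mathsf{RP}$.*

## 2 Preliminaries

An instance consists of a multiset $X$ of $n$ points in $\mathbb R^d$ and an integer $k\ge2$. Inputs are rational, and are scaled to have integer coordinates and length $N\ge n$. A solution $S$ is a family of $k$ points of $\mathbb R^d$, with repetitions allowed. Write
$$\operatorname{cost}(S)=\sum_{j\in X}\delta(j,S)^2,\qquad \Delta(S)=\operatorname{cost}(S)-\mathsf{OPT}.$$

We assume that $X$ has more than $k$ distinct points, as the problem is otherwise trivial. Then the centres of an optimum $O$ are distinct, each data point has a unique nearest centre, and each $o\in O$ is the centroid of its nonempty cluster $X_o$ (Graf and Luschgy, 2000, Section 4). Put $n_o=|X_o|$ and $r_j=\delta(j,O)$. For every $x$,
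$$\sum_{j\in X_o}|j-x|^2=\sum_{j\in X_o}r_j^2+n_o|o-x|^2. \tag{1}$$
This identity and the triangle inequality give
$$\Delta(S)\le D(O,S)\le 2(\operatorname{cost}(S)+\mathsf{OPT}). \tag{2}$$

**Definition 5.** Let $\kappa\ge1$ and $\beta\ge0$. An instance is *$\kappa$-conditioned with slack $\beta$* if for every $S$ there is an optimum $O$ with $D(O,S)\le\kappa\Delta(S)+\beta$. When no slack is mentioned, $\beta=0$.

An optimum of a perturbation $\delta\le\delta'\le\alpha\delta$ has original cost at most $\alpha^2\mathsf{OPT}$. A $\kappa$-conditioned instance is therefore almost stable for all $\alpha$ at once, with displacement $D\le\kappa(\alpha^2-1)\mathsf{OPT}$. The condition needs no gaps between clusters. Indeed, for $\kappa>1$, *any* instance becomes $\kappa$-conditioned if we add $\lceil n_o/(\kappa-1)\rceil$ points at each centre $o$ of an optimum.

**Definition 6.** Let $L\ge1$ be an integer. A point $j$ is *$L$-ambiguous* for $O$ if more than $L$ centres of $O$ lie within distance $(1+1/L)r_j$ of $j$. Let $\operatorname{amb}_L(O)$ be the sum of $r_j^2$ over these points.

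For example, suppose that all cluster radii are at most a constant times the least distance between optimal centres. By a volume argument, no point is $L$-ambiguous for a suitable constant $L$.

Given $O$ and $S$, we use the following notation.

- For $o\in O$, let $s(o)$ be a nearest centre of $S$. Put $\eta_o=|o-s(o)|$ and $D_o=n_o\eta_o^2$. We abbreviate $D=D(O,S)=\sum_oD_o$ and $\Delta=\Delta(S)$.
- For $s\in S$, put $\eta_s=\delta(s,O)$.
- Put $\operatorname{sep}(o)=\delta(o,O\setminus\{o\})$ and $\lambda=\min_o n_o\operatorname{sep}(o)^2>0$.
- If $2\eta_o<\operatorname{sep}(o)$, call $o$ and $s(o)$ *partners*, and call both *settled*. Then $o$ is the unique centre of $O$ nearest to $s(o)$. Partners therefore form a matching, and $S$ and $O$ have equally many unsettled centres.

**Lemma 7.** *(a) Every unsettled $o$ has $\lambda\le4D_o$. (b) Every $o$ has $\sum_{j\in X_o}r_j\le2d\sqrt{\lambda n_o}$.*

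**Proof.** Part (a) follows from the definitions. For (b), note that some centre of $O$ can be closed at a cost of at most $\lambda$. Reopening it at $x$ then saves at least $\sum_j(r_j^2-|j-x|^2)_+$. By optimality, this sum is at most $\lambda$.

Take $x=o+tv$, with $v$ a unit vector and $t=\sqrt{\lambda/n_o}$. We obtain
$$2t\sum_{j\in X_o}\langle j-o,v\rangle_+\le\lambda+n_ot^2,$$
so $\sum_{j\in X_o}\langle j-o,v\rangle_+\le\sqrt{\lambda n_o}$. Now sum over the $2d$ signed coordinate directions. ∎

## 3 Polynomial Algorithms for Well-Conditioned Clusterings

Throughout this section we use the following algorithm, with a constant $\rho$.

> **Algorithm 1: $\rho$-Swap Local Search with Free Centres**
>
> 1. Let $S$ consist of any $k$ data points.
> 2. While moving at most $\rho$ centres of $S$ to arbitrary points can lower the cost, make the best such move.
> 3. Return $S$.

A round takes polynomial time. Once we have chosen the centres to move, we face $\rho$-Means with penalties, where the penalty $p(j)$ is the squared distance from $j$ to the remaining centres. As in Inaba et al. (1994), the assignment induced by new centres $x_1,\dots,x_\rho$ is determined by comparisons among $p(j)$ and the numbers $|j|^2-2\langle j,x_i\rangle+y_i$, where $y_i=|x_i|^2$. These comparisons are linear in $(x_i,y_i)_{i\le\rho}$.

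We enumerate the $n^{O(\rho d)}$ faces of the resulting hyperplane arrangement. For each face, we put $x_i$ at the centroid of its assigned points, or at a data point if it has none. We keep the best outcome. Thus every centre is always the centroid of a subset of $X$, and
$$\Delta(S)=0\quad\text{or}\quad (n!)^{-2}\le\Delta(S)\le2^{O(N)}. \tag{3}$$

The main step is the following bound.

**Theorem 8 (Structure Theorem).** *For all $d$, $L$ and $\varepsilon>0$ there is a $\rho$ with the following property. For every instance in $\mathbb R^d$, optimum $O$ and solution $S$, there are solutions $T_1,\dots,T_m$ with $m\le k$, each obtained by replacing at most $\rho$ centres of $S$ with centres of $O$, such that*
$$\sum_{i=1}^m\bigl(\operatorname{cost}(T_i)-\operatorname{cost}(S)\bigr)\le-\Delta+\varepsilon D+\min\{\varepsilon\operatorname{amb}_L(O),\ D-\Delta\}.$$

Together with (2) and $\operatorname{amb}_L(O)\le\mathsf{OPT}$, this recovers the known fact that local optima are $(1+O(\varepsilon))$-approximate.

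The proof groups centres by nearest neighbours, as in Gupta and Tangwongsan (2008). It then partitions by scale and location and balances the parts, as in Friggstad et al. (2019b). The new element is that, with the help of Lemma 7, the losses are charged to $D$.

### 3.1 Test Swaps

If $k\le L$, take $\rho=L$ and $T_1=O$. So assume $k>L$. Fix $\theta\le1/(3L)$ and an integer $M$, both to be chosen later.

Call $o$ *detached* if $\eta_{s(o)}<\theta\eta_o$. Detached centres are unsettled. For $s\in S$, let $G(s)$ be the set of non-detached $o$ with $s(o)=s$. We form *items* as follows.

- If $|G(s)|\le M$, then $\{s\}\cup G(s)$ is an item.
- If $|G(s)|>M$, then $s$ is *frozen* and one member of $G(s)$ with least $D_o$ is *dropped*. Neither belongs to an item. Every other member of $G(s)$ is an item by itself.
- Every detached centre is an item by itself.

In total, the items contain equally many centres of $S$ and of $O$. The dropped centres have $\sum D_o\le D/M$.

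For a union $A$ of items, let $T_A=(S\setminus A)\cup(O\cap A)$. If $o$ is not detached, then $T_A$ contains $o$ or $s(o)$. We claim that
$$\delta(s,T_A)\le3\eta_s\qquad\text{for all }s\in S. \tag{4}$$
Use induction on $\eta_s$. Let $o$ be a centre of $O$ nearest to $s$, so that both $o$ and $s(o)$ lie within $2\eta_s$ of $s$. If $o$ is not detached, we are done. Otherwise $\eta_{s(o)}<\theta\eta_s$, and induction gives $\delta(s,T_A)\le2\eta_s+3\theta\eta_s\le3\eta_s$.

For $j\in X_o$, let $s=\sigma(j)$ be a centre of $S$ nearest to $j$. Put $c_j=|j-s|^2$, $a_j=|j-s(o)|^2$ and
$$e_j=\min\bigl\{a_j-c_j,\ \ 4\eta_or_j,\ \ 6\eta_s\sqrt{c_j}+9\eta_s^2\bigr\}\ge0 .$$
By (1) and Lemma 7(b), respectively,
$$\sum_{j\in X}e_j\le D-\Delta,\qquad \sum_{j\in X_o}e_j\le8d\sqrt{\lambda D_o}. \tag{5}$$
A partition of the items *cuts* $j\in X_o$ if $o$ and $\sigma(j)$ both belong to items and lie in different parts.

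**Lemma 9.** *Every partition $\mathcal A$ of the items satisfies*
$$\sum_{A\in\mathcal A}\bigl(\operatorname{cost}(T_A)-\operatorname{cost}(S)\bigr)\le-\Delta+\Bigl(\frac1M+45d\theta\Bigr)D+\sum_{j\text{ cut}}e_j .$$

**Proof.** Fix $j\in X_o$, and let $\Gamma_j=\sum_A(\delta(j,T_A)^2-c_j)$. Only the part containing $s=\sigma(j)$ can contribute a positive term.

Put $b_j=9\theta\eta_o(r_j+\eta_o)$ if $o$ is detached, and $b_j=0$ otherwise. If $o\notin A$, then $\delta(j,T_A)^2\le a_j+b_j$. For non-detached $o$, this holds because $s(o)\in T_A$. For detached $o$, (4) gives a centre of $T_A$ within $3\theta\eta_o$ of $s(o)$, and we use $\sqrt{a_j}\le r_j+\eta_o$. By Lemma 7, a detached $o$ has $\eta_o\sum_{j\in X_o}r_j\le4dD_o$. Hence $\sum_jb_j\le45d\theta D$.

**Case 1:** $o$ is dropped. Then $\Gamma_j\le a_j-c_j$. Summed over $X_o$, this is $\sum_{j\in X_o}(r_j^2-c_j)+D_o$.

**Case 2:** $o$ is not dropped and $j$ is not cut. The part containing $o$ contributes at most $r_j^2-c_j$, and all other parts keep $s$ open. Thus $\Gamma_j\le r_j^2-c_j$.

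**Case 3:** $j$ is cut. The part containing $o$ contributes at most $\min\{r_j^2,c_j\}-c_j$. By (4), the part containing $s$ contributes at most $\min\{a_j+b_j,(\sqrt{c_j}+3\eta_s)^2\}-c_j$. Hence $\Gamma_j-(r_j^2-c_j)-b_j$ is bounded by the first and third terms in the definition of $e_j$. It is also bounded by
$$a_j-\max\{c_j,r_j^2\}\le(\eta_o+r_j)^2-(\eta_o-r_j)^2=4\eta_or_j ,$$
where we used $\sqrt{c_j}\ge\eta_o-r_j$ and $r_j\ge r_j-\eta_o$. Thus $\Gamma_j\le r_j^2-c_j+b_j+e_j$.

Sum over all $j$ and use $\sum_j(r_j^2-c_j)=-\Delta$. ∎

### 3.2 Partitioning the Centres

**Lemma 10.** *Let $H\ge1$ and $K=2\theta^{-4}$. There are a number $N_0=N_0(d,L,H)$ and a partition of the items into parts of at most $2N_0+M$ items such that*
$$\sum_{j\text{ cut}}e_j\le21d\theta\bigl(D+\operatorname{amb}_L(O)\bigr)+\frac{2(d+1)K}{H}D+16d\sqrt{\frac{N_0}{M}}\,D .$$

**Proof.** *Negligible points.* Let $j\in X_o$ and $s=\sigma(j)$. Call $j$ *negligible* in any of the following cases.

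1. $r_j\le\theta\eta_o$. Then $e_j\le4\theta\eta_o^2$.
2. $\eta_o\ge\theta r_j$ and $\eta_s\le\theta^3r_j$. Then $\eta_s\le\theta^2\eta_o$ and $\sqrt{c_j}\le2\eta_o/\theta$, so $e_j\le13\theta\eta_o^2$.
3. $\operatorname{sep}(o)\le\theta\eta_o$. Then $\lambda\le\theta^2D_o$, so by (5) all of $X_o$ contributes at most $8d\theta D_o$.
4. $\eta_o<\theta r_j$ and $j$ is ambiguous. Then $e_j\le4\theta r_j^2$.

The first term of the lemma pays for all negligible points.

*Short pairs.* Let $\ell(x)>0$ be the distance from $x$ to its $(L+1)$-st nearest centre of $O$. This function is 1-Lipschitz, and it satisfies $\ell(o)\ge\operatorname{sep}(o)$ and $\ell(s)\ge\eta_s$. Call a pair $x,y$ *short* if $|x-y|\le K\min\{\ell(x),\ell(y)\}$.

Suppose that $j$ is not negligible. We claim that $\ell(o),\ell(s)\ge\theta^3r_j$.

- If $\eta_o\ge\theta r_j$, then $\eta_s>\theta^3r_j$ and $\operatorname{sep}(o)>\theta^2r_j$, because cases 2 and 3 fail.
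- If $\eta_o<\theta r_j$, then $j$ is not ambiguous and $|j-s|\le(1+\theta)r_j$. Every centre of $O$ within $\theta r_j$ of $o$ or of $s$ is within $(1+1/L)r_j$ of $j$. There are at most $L$ of these, so $\ell(o),\ell(s)>\theta r_j$.

Since case 1 fails, $|o-s|\le2r_j+\eta_o\le2r_j/\theta$. Hence the pair $o,s$ is short. If $o$ is not detached, the pair $o,s(o)$ is short as well, because $\theta\eta_o$ is at most both $\eta_{s(o)}$ and $\operatorname{sep}(o)$.

*Random cells.* Choose $U$ uniformly in $[0,H]$. Divide $\mathbb R^d$ into the bands
$$\{x:\tau\le\ell(x)<2^H\tau\},\qquad \tau=2^{U+iH},\quad i\in\mathbb Z .$$
Divide each band into *cells* by an independently and uniformly shifted grid of cubes of side $H2^H\tau$.

On a short pair, the values of $\ell$ differ by a factor of at most $1+K$. So the pair lies in different bands with probability at most $K/H$. Within a band, the grid separates it with probability at most $dK/H$.

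A cell contains boundedly many centres of $O$ and boundedly many settled centres of $S$. To see this, let $s$ be a settled centre in the cell, with partner $o$. Then $|s-o|=\eta_s<2^H\tau$ and $\tau\le\ell(s)\le\ell(o)+\eta_o\le2\ell(o)$. It therefore suffices to count centres $o$ with $\ell(o)\ge\tau/2$ within distance $2^H\tau$ of the cube. Cover this region by sets of diameter less than $\tau/2$. Each set contains at most $L$ such centres. This gives a bound $N_0(d,L,H)$.

*The partition.* Locate each item at its centre of $S$ if it has one, and otherwise at its only centre. Call a cell *crowded* if it contains more than $M$ unsettled centres of $S$. In a cell that is not crowded, all items together form one part. In a crowded cell, every item is its own part. Each part has at most $2N_0+M$ items.

By Lemma 7(a), there are at most $4D/(\lambda M)$ crowded cells. They contain at most $4N_0D/(\lambda M)$ centres of $O$. By (5) and Cauchy–Schwarz, the clusters of these centres contribute at most
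$$8d\sqrt{\lambda\cdot\frac{4N_0D}{\lambda M}\cdot D}=16d\sqrt{\frac{N_0}{M}}\,D .$$
Any other non-negligible point is cut only if one of its at most two short pairs is separated. By (5), the expected contribution of these points is at most $2(d+1)KD/H$. Some outcome is no worse than the expectation. ∎

**Proof of Theorem 8.** Choose $\theta$ small, then $H$ large, and then $M$ large, so that the coefficients of $D$ in Lemmas 9 and 10 sum to at most $\varepsilon$. Each part from Lemma 10 has at most $Q=(2N_0+M)(M+1)$ centres. The imbalances $|A\cap O|-|A\cap S|$ lie in $[-Q,Q]$ and sum to zero.

Order the parts so that all partial sums of imbalances lie in $[-Q,Q]$. This can be done greedily, by following each nonzero partial sum with an imbalance of the opposite sign. If there are more than $2Q+1$ parts, two of the first $2Q+2$ partial sums agree. Merge the parts between them, set the result aside, and repeat. Merge what remains at the end.

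Every merged part $A$ is balanced and has at most $\rho=Q(2Q+1)$ centres. So $T_A$ is a solution, and there are at most $k$ parts. Merging cuts no new point. Apply Lemma 9, and bound the contribution of cut points either by Lemma 10 or by (5). ∎

### 3.3 Well-Conditioned $k$-Means

**Proof of Theorem 1.** We prove the first statement with slack $\beta\ge0$. Fix $\zeta\in(0,1]$, and take $\rho$ from Theorem 8 with $\varepsilon=\zeta/(4\kappa)$. For the current solution $S$, choose $O$ as in Definition 5. As long as $\Delta>\zeta\beta/\kappa$, we have
$$\varepsilon D\le\varepsilon\kappa\Delta+\varepsilon\beta\le\Delta/2 .$$
Some $T_i$ then improves on $S$ by at least $\Delta/(2k)$, and so does the best move. By (3), after $O(kN\log N)$ rounds the solution satisfies
$$\Delta(S)\le\zeta\beta/\kappa\qquad\text{and}\qquad D(O,S)\le(1+\zeta)\beta\ \text{ for some optimum }O .$$
For $\beta=0$, the algorithm has therefore stopped at an optimum.

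Now let $\kappa<2$ and $\beta=0$. Choose $\varepsilon$ with $(1+\varepsilon)\kappa<2$, and use the second term of the minimum in Theorem 8. The best move gains at least $(2-(1+\varepsilon)\kappa)\Delta/k$, and we conclude in the same way. ∎

Definitions 5 and 6 and the proof of Theorem 8 apply unchanged to a bounded probability distribution with more than $k$ support points. Sums over $X$ become integrals, and $n_o$ becomes the probability of $X_o$. Hence a sample need not itself be well-conditioned.

**Corollary 11.** *Fix $d,\kappa,L$. Consider a $\kappa$-conditioned distribution on the unit ball of $\mathbb R^d$ with $\operatorname{amb}_L(O)=0$ for every optimum. Using $\operatorname{poly}(k,1/\zeta)$ samples and time, one can find, with probability $0.99$, a solution $S$ with $D(O,S)\le\zeta$ for some optimum $O$.*

**Proof.** Put $\tau=\zeta/(6\kappa k)$. By Hoeffding's inequality and a net argument, $\operatorname{poly}(k,1/\tau)$ samples, rounded to a fine grid in the ball, estimate the mean cost of every solution in the ball within $\tau$, with probability $0.99$.

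Run Algorithm 1 on the sample, with $\rho$ chosen for $\varepsilon=1/(2\kappa)$, until no move lowers the mean cost by $\tau$. This takes at most $4/\tau$ rounds. Under the true distribution, no $T_i$ then improves on $S$ by more than $3\tau$. Theorem 8 gives $\Delta/2\le3k\tau$, so $D\le\zeta$. ∎

### 3.4 Geometrically Stable $k$-Means

Theorem 2 follows from Theorem 1 and the next lemma, which is proved in Appendix A.

**Lemma 12.** *For $d\ge2$ and $\alpha>1$, there are $\kappa$ and $L$ such that every geometrically $\alpha$-stable instance in $\mathbb R^d$ is $\kappa$-conditioned, has a unique optimum, and has no $L$-ambiguous points.*

## 4 Well-Conditioned $k$-Means in the Plane

By (2), a solution that is close to $O$ is also cheap. To halve $\Delta(S)$, it is therefore enough to minimize the cost over some family of solutions, one of which is much closer to $O$ than $S$ is. Planar separators provide such a family.

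**Lemma 13.** *Let $C\subset\mathbb Q^2$ be finite with $|C|\ge k$, let $S\subseteq C$ with $1\le|S|\le k$, and let $0<\varepsilon\le1$. With $|C|^{\operatorname{poly}((\log k)/\varepsilon)}\operatorname{poly}(n)$ arithmetic operations, one can compute a set $T\subseteq C$ of at most $k$ points with the following property. For every $k$-subset $P\subseteq C$ with weights $w_p\ge0$, some set $T'$ of at most $k$ points satisfies*
$$\operatorname{cost}(T)\le\operatorname{cost}(T'),\qquad \sum_{p\in P}w_p\,\delta(p,T')^2\le\varepsilon\sum_{p\in P}w_p\,\delta(p,S)^2 .$$

The proof is in Appendix C. It uses the recursive guessing of separators of Adamaszek and Wiese (2013), applied to the Voronoi diagram of a random sample; see Bandyapadhyay and Varadarajan (2016) for related separators. Extra centres are paid for by closing cheap ones, as in Cohen-Addad et al. (2021).

**Proof of Theorem 3.** Let $\varepsilon=1/\lceil20\kappa\rceil$. We maintain a solution $S$ made of centroids of subsets of $X$. For every optimum $O$, each $\eta_o$ is then either zero or between $n^{-2}$ and $2^{N+2}$.

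For each $s\in S$ and each power of two $R$ between $n^{-2}$ and $2^{N+3}$, take a grid of spacing $\varepsilon R/2$ in the disc of radius $2R$ about $s$. Let $C$ consist of these grids, $S$ and $X$. It has polynomial size, and every $o$ has a point $\tilde o\in C$ with $|o-\tilde o|\le\varepsilon\eta_o$. Compute $T$ by Lemma 13.

For the analysis, choose $O$ as in Definition 5. Place weight $n_o$ at each $\tilde o$, and pad with points of weight zero to obtain $P$. Then $\sum_pw_p\delta(p,S)^2\le4D$, and
$$\Delta(T)\le\Delta(T')\le D(O,T')\le2\varepsilon^2D+8\varepsilon D\le\Delta(S)/2 .$$
Replace $S$ by the centroids of the clusters of $T$ and repeat. By (3), we reach an optimum within $O(N\log N)$ rounds. ∎

## 5 Hardness of Well-Conditioned $k$-Means in $\mathbb R^3$

We use the moment curve, as do Cohen-Addad et al. (2018) and Khodamoradi et al. (2025). The moment-curve instances of the latter have inverse polynomial stability. To obtain a constant $\kappa_0$, we hold every centre near a heavy point and encode a truth value in its tiny displacement. The excess cost and $D$ are then tiny on the same scale.

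An *exact-one system* has Boolean variables $1,\dots,k$ and $m$ constraints. Each constraint $e$ is a pair of variables or a triple of consecutive variables, and requires exactly one of them to be true. A system of constraints is *$\xi$-rigid* if it has a satisfying assignment $x^*$, and every assignment at Hamming distance $t$ from $x^*$ violates at least $\xi t$ constraints. Appendix B derives the following from the PCP theorem of Paradise (2020).

**Lemma 14.** *There are constants $B$ and $\xi>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm satisfies every $\xi$-rigid exact-one system in which each variable $v$ occurs in $b_v\in[1,B]$ constraints.*

Fix such a system. Let $\gamma(t)=(t,t^2,t^3)$ and $0<h\le1/k$. The *anchor* of variable $v$ is $a_v=\gamma(vh)$.

**Lemma 15.** *For every constraint $e$, one can compute a point $z_e=(0,\tfrac12,0)+O(kh)$ and a number $R_e$ such that $|z_e-a_v|^2=R_e$ for $v\in e$, and $|z_e-a_v|^2\ge R_e+h^4$ for $v\notin e$.*

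**Proof.** Let $F(t)=t^4-\pi_1t^3+\pi_2t^2-\cdots$ have the roots $vh$ for $v\in e$. For a pair, both roots are double. For a triple, the last root is double. Then $F(vh)\ge h^4$ for $v\notin e$.

Let $G(t)=t^2+\pi_1t+1+\pi_1^2-\pi_2$. Since $\pi_1^2\ge\pi_2$, we have $G(t)\ge1$ for $t>0$. Multiplying out gives
$$F(t)G(t)=t^6+t^4+g_3t^3+g_2t^2+g_1t+g_0,\qquad g_i=O(kh).$$
This equals $|\gamma(t)-z_e|^2-R_e$ for $z_e=\tfrac12(-g_1,\,1-g_2,\,-g_3)$ and $R_e=|z_e|^2-g_0$. ∎

**Proof of Theorem 4.** Choose $h$ so that $kh$ is a sufficiently small rational constant, depending on $B$ and $\xi$. In particular, $|z_e-a_v|\le1$ for all $e$ and $v$. Let $W=\lceil9m^2/h^4\rceil$. The data consist of $Wb_v$ copies of each anchor $a_v$ and one copy of each $z_e$. There are $k$ centres, and the instance has polynomial size.

Consider a cluster made of the copies of $a_v$ and the points $z_e$ with $e\in J$. Its centroid is within $|J|/(Wb_v)$ of $a_v$, and its cost is
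$$\sum_{e\in J}|z_e-a_v|^2-\frac{\bigl|\sum_{e\in J}(z_e-a_v)\bigr|^2}{Wb_v+|J|}. \tag{6}$$

Let $J_v^*$ contain all constraints of $v$ if $x_v^*$ is true, and none otherwise. These sets partition the constraints. They define a clustering with centroids $o_v$, sizes $n_v\le2Wb_v$, and cost $c^*\le\sum_eR_e\le m$. We show that every solution $S$ satisfies
$$D^*:=\sum_vn_v\,\delta(o_v,S)^2\le\kappa_0\,(\operatorname{cost}(S)-c^*) \tag{7}$$
for a constant $\kappa_0$. This proves that the clustering is the unique optimum and that the instance is $\kappa_0$-conditioned. Since the optimum reveals $x^*$, the theorem then follows from Lemma 14.

Let $\Pi$ be the partition induced by $S$, keeping copies of a point together. If two anchors share a part, then $\operatorname{cost}(S)\ge Wh^2/2\ge2c^*$. The triangle inequality then gives $D^*\le2(\operatorname{cost}(S)+c^*)\le6(\operatorname{cost}(S)-c^*)$.

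Otherwise, each part consists of one anchor $a_v$ and a set $J_v$ of constraint points. Let $\mu_v$ be its centroid, and let $\operatorname{cost}(\Pi)$ be the cost of $\Pi$ at these centroids. The part has at least $n_v/2$ points, so (1) gives
$$D^*\le2E+4\bigl(\operatorname{cost}(S)-\operatorname{cost}(\Pi)\bigr),$$
where
$$E:=\sum_vn_v|o_v-\mu_v|^2\le\sum_{v:\,J_v\ne J_v^*}\frac{2(|J_v|+|J_v^*|)^2}{Wb_v}.$$
It remains to show that $\operatorname{cost}(\Pi)-c^*=\Omega(E)$.

**Case 1:** some $e\in J_v$ has $v\notin e$. By (6) and Lemma 15,
$$\operatorname{cost}(\Pi)-c^*\ge h^4-m^2/W\ge8m^2/W\ge E .$$

**Case 2:** every constraint is assigned to one of its own variables. Let $q$ be the number of $v$ with $J_v\neq J_v^*$, so that $E\le8Bq/W$. Call $v$ *partial* if $0<|J_v|<b_v$, and let $q'$ be the number of partial variables.

Set $v$ to true exactly when $|J_v|=b_v$. This assignment satisfies every constraint that is not assigned to a partial variable. By rigidity, it differs from $x^*$ in at most $Bq'/\xi$ places. Hence $q\le(1+B/\xi)q'$.

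By Lemma 15, the term subtracted in (6) equals $(|J|^2/b_v+O(Bkh))/(4W)$ when $|J|\le b_v$. The terms with $J_v=J_v^*$ cancel in $\operatorname{cost}(\Pi)-c^*$. Also $\sum_v|J_v^*|^2/b_v=m=\sum_v|J_v|$. Therefore
$$4W(\operatorname{cost}(\Pi)-c^*)\ge\sum_v|J_v|\Bigl(1-\frac{|J_v|}{b_v}\Bigr)-O(qBkh)\ge\frac{q'}2-O(qBkh)\ge\frac{q'}4,$$
by the choice of $kh$. Thus $E\le128B(1+B/\xi)(\operatorname{cost}(\Pi)-c^*)$, which proves (7). ∎

## 6 Conclusion

In fixed dimension, exact $k$-Means is tractable even when clusters touch. It suffices that the cost grows quadratically away from the optimum and that each point is contested by boundedly many centres. The second requirement is necessary in $\mathbb R^3$, and in the plane it can be dropped at a quasi-polynomial price. The exponents in our running times are large, and our use of centroids restricts the results to $k$-Means without penalties. We were unable to settle the following.

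**Open Problem:** Can $\kappa$-conditioned instances in the plane be solved in polynomial time for every constant $\kappa$? In $\mathbb R^3$, where between $2$ and $\kappa_0$ does hardness begin?

## References

- A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.
- H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. *STOC*, 2017.
- P. Awasthi, A. Blum and O. Sheffet. Center-based clustering under perturbation stability. *Inf. Process. Lett.*, 2012.
- T. Bai, F. Fomin and X. Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
- M.-F. Balcan and Y. Liang. Clustering under perturbation resilience. *SIAM J. Comput.*, 2016.
- S. Bandyapadhyay and K. Varadarajan. On variants of $k$-means clustering. *SoCG*, 2016.
- Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 2012.
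- V. Cohen-Addad, A. de Mesmay, E. Rotenberg and A. Roytman. The bane of low-dimensionality clustering. *SODA*, 2018.
- V. Cohen-Addad, P. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 2019.
- V. Cohen-Addad, A. E. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.
- V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.
- Z. Friggstad, K. Khodamoradi and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. *SODA*, 2019a.
- Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Comput.*, 2019b.
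- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
- K. Khodamoradi, F. Mansouri and S. Zilles. The computational complexity of almost stable clustering with penalties. arXiv:2510.03143, 2025.
- C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.*, 2015.
- R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.
- M. Mahajan, P. Nimbhorkar and K. Varadarajan. The planar $k$-means problem is NP-hard. *Theoret. Comput. Sci.*, 2012.
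- O. Paradise. Smooth and strong PCPs. *ITCS*, 2020.
- D. Pollard. A central limit theorem for $k$-means clustering. *Ann. Probab.*, 1982.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## Appendix A. Omitted Proofs of Section 3

### A.1 Proof of Lemma 12

Let $O$ consist of the centroids of the stable partition. Choose $\varepsilon\in(0,\tfrac12]$ with $(1+\varepsilon)/(1-\varepsilon)\le\alpha$. If $g$ is $\varepsilon$-Lipschitz on $\mathbb R^d$, then $x\mapsto x+g(x)$ is a bijection of distortion at most $\alpha$. Throughout, let $j\in X_o$, let $o'\neq o$ be another centre, and put $h=|o-o'|$.

**Step 1: a margin.** We claim that
$$|j-o'|^2-|j-o|^2\ge\varepsilon h^2/4 . \tag{8}$$
Let $v=(o'-o)/h$ and $y=\langle j-o,v\rangle\le h/2$. The left side equals $h^2-2hy$, so we may assume $y>0$.

Use $g(x)=-\tau|x-j|v$, with $\tau$ chosen so that the centroid of $X_{o'}$ moves by $b=\varepsilon h/2$. The mean distance from $X_{o'}$ to $j$ is at least $|j-o'|\ge h/2$, so $\tau\le\varepsilon$. The point $j$ stays fixed, and its own centroid does not get closer to it. Its squared distance to the centroid of $X_{o'}$ falls by
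$$2b(h-y)-b^2\ge bh/2=\varepsilon h^2/4 .$$
Since the partition remains optimal, (8) follows.

**Step 2: conditioning.** Add (8) to the corresponding inequality for a point $j'\in X_{o'}$. This gives $2\langle j'-j,o'-o\rangle\ge\varepsilon h^2/2$, and hence $|j-j'|\ge\varepsilon h/4$.

Let $t=\varepsilon^2/4$. The map that sends each $j\in X_o$ to $-to$ is therefore $\varepsilon$-Lipschitz on $X$. By Kirszbraun's theorem, it extends to an $\varepsilon$-Lipschitz map $g$ on $\mathbb R^d$. This perturbation translates each cluster, so the perturbed optimum is still $\mathsf{OPT}$.

Given $S$, serve the image of $j$ by $(1-t)s$, where $s=\sigma(j)$. It pays
$$|j-to-(1-t)s|^2=t|j-o|^2+(1-t)|j-s|^2-t(1-t)|o-s|^2 .$$
The total is at least $\mathsf{OPT}$, and $|o-s|\ge\eta_o$. Hence $D(O,S)\le\Delta(S)/t$. So the instance is $(4/\varepsilon^2)$-conditioned, and $O$ is its only optimum.

**Step 3: no ambiguous points.** By Lemma 7(b), the mean distance of $X_o$ to $o$ is at most $2d\operatorname{sep}(o)\le2dh$, and likewise for $o'$. So there are $p\in X_o$ and $p'\in X_{o'}$ with $|p-o|\le2dh$ and $0<|p-p'|\le5dh$.

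Suppose that $|j-p|\ge e^{\pi/\varepsilon}|p'-p|$. Take $p$ as the origin, and fix a plane through it containing $p'$ and $j$. Let $f$ be the spiral map that rotates each $x$, parallel to this plane, by an angle $\varphi(|x|)$. Up to radius $|p'|$, this is the angle of at most $\pi$ that turns $p'$ towards $j$. Beyond that radius, $\varphi$ decreases with slope $\varepsilon$ in $\ln|x|$ until it reaches zero. For $0<|x|\le|x'|$,
$$|f(x)-f(x')|\le|x-x'|+\varepsilon|x|\ln(|x'|/|x|)\le(1+\varepsilon)|x-x'| .$$
The inverse has the same form, so $f$ has distortion at most $(1+\varepsilon)^2\le\alpha$.

The map $f$ fixes $p$ and $j$, and puts $p'$ on the segment between them. This is impossible, because optimal clusters lie in disjoint open Voronoi cells, which are convex. Therefore
$$r_j\le|j-p|+2dh\le7de^{\pi/\varepsilon}h .$$
With (8), this gives $|j-o'|>(1+1/L)r_j$ for a constant $L=L(d,\varepsilon)$ and every $o'\ne o$. ∎

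## Appendix B. Tools for Reduction Proofs

The following statement is Hypothesis 1 of Friggstad et al. (2019a). It was established by the smooth, strong and canonical PCPs of Paradise (2020), combined with the reduction of Valiant and Vazirani (1986).

**Theorem 16.** *There are constants $B'$, $Q$ and $\xi'>0$ and a randomized polynomial-time reduction from SAT to $Q$-CNF formulas in which each variable occurs at most $B'$ times. Unsatisfiable inputs give unsatisfiable formulas. Satisfiable inputs give $\xi'$-rigid formulas with inverse polynomial probability.*

**Proof of Lemma 14.** Exact-one constraints can simulate a circuit so that all auxiliary variables are uniquely determined.

- A pair expresses negation, and two pairs make a copy.
- The triples $\{z,p,\neg x\}$, $\{z,q,\neg y\}$ and $\{p,q,r\}$ force $z=x\wedge y$ and determine $p,q,r$.
- A triple made of two copies of $\neg z$ and a fresh variable forces $z$ to be true.

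Replace each clause of the formula by such a gadget of constant size. Give every triple its own fresh copies of its variables, and number them consecutively. Each variable then occurs a bounded number of times.

Suppose that the formula is $\xi'$-rigid and that an assignment violates $t$ constraints. Its restriction to the original variables violates at most $t$ clauses, so it is wrong in at most $t/\xi'$ places. A gadget with correct inputs and no violated constraint has correct auxiliary values. Thus at most $t+B't/\xi'$ gadgets contain a wrong value, and the system is $\xi$-rigid for a constant $\xi$.

An algorithm for rigid systems, run with a time limit and with its output verified, would therefore put SAT in $\mathsf{RP}$. ∎

## Appendix C. Omitted Proofs of Section 4

### C.1 Proof of Lemma 13

**Triangles.** Fix a square containing $X\cup C$ in its interior. Given a set $R\subseteq C$ of *sites*, clip each Voronoi cell to the square and join its site to its corners. This produces $O(|R|)$ closed triangles, whose edge-adjacency graph is planar.

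A point $c$ *conflicts* with a triangle with site $r$ if $|y-c|<|y-r|$ for some $y$ in the triangle. This inequality is linear in $y$ and fails at $y=r$, so it then holds at one of the other two corners. Hence:

**(F1)** The points that conflict with a triangle lie in two open discs containing no site.

A *colouring* labels the triangles left, right or separating, so that no left triangle shares an edge with a right one. Each point takes the side of the first triangle containing it in a fixed order, with separating triangles counted as left.

**(F2)** A segment joining points on different sides meets a separating triangle.

To see this, perturb the endpoints into the interiors of their triangles so that the segment avoids all corners. It then passes through a chain of adjacent triangles. Now take a limit.

**The search.** We use parameters $h=O(\log k)$ and $q=\operatorname{poly}(h/\varepsilon)$, fixed below. A call receives $X'\subseteq X$, $S'\subseteq S$, a set $F$ of open centres, and a budget. The first call receives $X$, $S$, $\emptyset$ and $k$. A call at depth $h$ opens nothing. Any other call tries every way of doing the following within its budget.

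1. Open at most $q$ points of $C$, and delete at most $q$ points from $S'$.
2. Choose at most $q$ sites in $C$ and a colouring.
3. Open, and delete from $S'$, all points of $S'$ that conflict with a separating triangle.
4. Divide $X'$ and $S'$ by side, divide the remaining budget, and recurse on both sides with the enlarged $F$.

The call returns the outcome in which $F$ and the newly opened centres serve $X'$ most cheaply. Let $T$ be the better of $S$ and the result of the first call. There are $|C|^{O(qh)}$ calls in all.

**Masses.** For the analysis, regard $S$ and $P$ as disjoint labelled sets. Use the notation of Section 2 with $P$ and $w_p$ in place of $O$ and $n_o$. If $D=0$, take $T'=S$. So assume $D>0$, and put $\nu=\varepsilon/380$.

Let $u$ be the number of unsettled points of $P$. The set $S$ has at most $u$ unsettled points. Give each $p\in P$, and also its partner if it has one, the *mass* $D_p+D/k$. Give each unsettled $s\in S$ the mass $D/u$. The total mass is at most $5D$, and every mass is at least $D/k$.

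Each unsettled $p$ has another point $p'\in P$ within distance $2\eta_p$. The graph of the edges $pp'$ has out-degree at most one, so it is 3-colourable. Take a colour class with at least $u/3$ unsettled points, and let $Z_0$ consist of the $\lfloor5\nu u\rfloor$ of them with least $D_p$. Then $\sum_{p\in Z_0}D_p\le15\nu D$, and $p'\notin Z_0$ whenever $p\in Z_0$.

**The decomposition.** We recursively divide a *pool*, which is initially $S\cup(P\setminus Z_0)$. A point leaves the pool by being *released*, *forced* or *banned*. The set $T'$ will contain all forced points and no banned ones, while released points may go either way. Let $t$ be a parameter, let $q_1=O(t\log t)$ be at least $t$, and put $q_0=2q_1^2$ and $q=q_0+2q_1$.

Given a pool of mass $\Omega$, first release all points of mass greater than $\Omega/q_0$. If the remainder has mass at most $2\Omega/3$, send all of it to the left.

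Otherwise, draw $q_1$ points from the remainder independently, in proportion to mass. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $1/2$ they hit every open disc whose remaining mass exceeds $\Omega/t$. The probability of drawing two partners is at most $\binom{q_1}{2}\cdot\frac{3}{2q_0}<\frac12$. So there is a set $R$ of at most $q_1$ sites that hits all these discs and contains no two partners. The sites have distinct locations, because coincident points are partners.

The planar separator theorem (Lipton and Tarjan, 1979) gives a colouring with $O(\sqrt{q_1})$ separating triangles, in which the left triangles and the right triangles each hold mass at most $2\Omega/3$. Apply the following rules in order.

1. Force the sites of the separating triangles. If such a site is in $P$ and its partner is in the pool, release the partner.
2. Force every remaining point of $S$ that conflicts with a separating triangle.
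3. Ban every remaining point of $P$ that conflicts with a separating triangle or has a forced partner.

A point in a separating triangle either conflicts with it or coincides with its site. So no surviving point lies in a separating triangle. Divide the survivors by side and recurse. All pools are empty at a depth $h=O(\log k)$.

By (F1), each separating triangle causes mass at most $6\Omega/t$ to be forced or banned. The total over the decomposition is $O(h\sqrt{(\log t)/t})\cdot5D$. This is at most $5\nu D$ for a suitable $t=O((h/\nu)^3)$.

**Partners stay together.** Suppose that two surviving partners $p,s$ are sent to different sides. By (F2), the segment $ps$ meets a separating triangle at some point $y$. Let $r$ be the site of that triangle.

Whether $r$ is in $S$ or in $P$, we have $|r-p|\ge|s-p|$, and $r$ is not located at $s$. So $r$ lies outside the closed disc with diameter $ps$. That disc contains the disc centred at $y$ through the nearer of $p$ and $s$. The nearer point therefore conflicts with the triangle, a contradiction.

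It follows that the partner of every forced settled $s\in S$ is banned. Indeed, partners have equal mass, so releasing or forcing $p$ would have released $s$.

**The solution $T'$.** Let $Z$ be the set of banned points, and put
$$T'=\bigl(P\setminus(Z_0\cup Z)\bigr)\ \cup\ \{s(p):p\in Z\}\ \cup\ \{s\in S: s\text{ is forced}\}.$$
Forced settled points of $S$ already belong to the second set. Forced unsettled points of $S$ have mass $D/u$ each, so there are at most $\lfloor5\nu u\rfloor=|Z_0|$ of them. Hence $|T'|\le k$.

A point $p\in Z$ has $\delta(p,T')\le\eta_p$. A point $p\in Z_0$ has $\delta(p,T')\le2\eta_p+\eta_{p'}\le5\eta_p$. Therefore
$$\sum_pw_p\,\delta(p,T')^2\le5\nu D+25\cdot15\nu D=\varepsilon D .$$

**The search does at least as well as $T'$.** Follow the branch that uses the sites and colourings of the decomposition, with all triangles left when no separator is used. In step 1 it opens the forced sites and the released points that belong to $T'$, and it deletes all forced sites and released points from $S'$. On this branch, $S'$ is the part of the pool in $S$. Each recursive call receives as its budget the number of points of $T'$ in its pool.

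We claim that in every call on this branch, each $x\in X'$ has a nearest centre of $T'$ that lies in $F$ or in the pool. This holds in the first call. A point of $T'$ that leaves the pool joins $F$. So consider a nearest centre $c$ that survives but is sent to the other side from $x$. By (F2), the segment $xc$ meets a separating triangle at some point $y$, and the site $r\in T'$ of that triangle has joined $F$. Since $c$ does not conflict with the triangle,
$$|x-r|\le|x-y|+|y-r|\le|x-y|+|y-c|=|x-c| .$$
Thus $r$ is also a nearest centre, which proves the claim.

At depth $h$ the pools are empty. By induction upwards, every call on the branch returns an outcome of cost at most $\sum_{x\in X'}\delta(x,T')^2$. Hence $\operatorname{cost}(T)\le\operatorname{cost}(T')$. ∎
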